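# THE BROWN–DENNIS ALGORITHMS AT NONISOLATED ZEROS AND THE RADON–HURWITZ NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two least squares algorithms of Brown and Dennis keep a secant approximation to the Hessian of each residual, unsymmetric in one algorithm and symmetric in the other. We study them at zeros of the residuals where the Jacobian has rank $r$ and nullity $d>0$. The Hessians are assumed Lipschitz, and local convergence means convergence for all starting points and initial matrices in a neighborhood.

With initial matrices near the true Hessians, either algorithm converges quadratically, with a uniform constant, if and only if the zeros form a $d$-dimensional manifold whose second fundamental form is nonsingular in every normal direction. With arbitrary initial matrices, local convergence is possible for some problem with a $d$-dimensional manifold of zeros exactly when $r\le\rho(d)$ for the unsymmetric algorithm, and exactly when $r\le\rho(d/2)+1$ for the symmetric one. Here $\rho$ is the Radon–Hurwitz function. For a single equation with nonzero gradient, the unsymmetric algorithm converges R-quadratically from most starting data near the zero set, without any curvature assumption. This includes problems on which the Newton iteration it imitates diverges from every point off the zero set.

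## 1. Introduction

Let $F=(f_1,\dots,f_M)^T$ map an open convex subset of $E^N$ into $E^M$, and consider the minimization of $\phi(x)=\|F(x)\|^2$. Write $J$ for the Jacobian of $F$ and $H_i$ for the Hessian of $f_i$, and put $G=J^TF=\frac12\nabla\phi$. Newton's method takes the step $s$ given by

$$J_G(x)s=-G(x),\qquad J_G=J^TJ+\sum_{i=1}^M f_iH_i. \tag{1}$$

Brown and Dennis [3] replace each $H_i$ by a matrix $B_i$, revised by Broyden's formula or by Powell's symmetric version of it. They prove that if $F(x^*)=0$ and $J(x^*)$ has rank $N$, then both algorithms converge quadratically from all $x_0$ near $x^*$ and all $B_i$ near $H_i(x^*)$.

The rank hypothesis excludes every underdetermined problem. It also excludes a whole line of solutions of the first test problem in [3]. Now [3] regards the Levenberg–Marquardt term $\mu I$ as a rough substitute for $\sum f_iH_i$, and it has since been shown that this substitute needs no rank hypothesis. With $\mu=\|F\|^2$ or $\mu=\|F\|$, a local error bound suffices for quadratic convergence (Yamashita and Fukushima [15], Fan and Yuan [8]). We therefore ask: *does the better approximation $\sum f_iB_i$ also give local convergence to nonisolated zeros, and does it matter whether the $B_i$ are symmetric?*

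The standard theory of structured secant methods [4], [6] assumes that $J_G(x^*)$ is nonsingular. Fast convergence to nonisolated solutions has been obtained by changing the step, through regularization [8], [12], [15] or a generalized inverse [14], [16]. For the unmodified Newton step, Rebjock and Boumal give an example of failure [12], and they point out that the Hessian is typically indefinite near a manifold of minima [13]. The results of Griewank [10] and of Izmailov, Kurennoy and Solodov [11] give linear convergence from starlike domains at singularities of a different kind. We know of no published necessary and sufficient condition for the algorithms of [3].

The answer turns on the fact that $\sum f_iB_i$, unlike $\|F\|I$, is linear in the residual vector. To regularize $J^TJ$ for every residual, the $B_i$ must supply a linear space of matrices whose nonzero members are all nonsingular. The possible dimensions of such spaces were found by Adams, Lax and Phillips [1], and they differ in the symmetric and unsymmetric cases.

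The algorithms are recalled in §2. In §3 we determine all zeros at which the quadratic convergence theorem of [3] holds, and then the exact dimensions in which each algorithm can be locally convergent. In §4 we use a conserved quantity of the Broyden update to show that, for a single equation, approximate Hessians can succeed where exact ones fail. Examples are given in §5.

## 2. Description of the algorithms

We assume throughout that $\|H_i(x)-H_i(x')\|\le K\|x-x'\|$. Norms are Euclidean or spectral. For an $M$-tuple $B=(B_1,\dots,B_M)$ of matrices and $u\in E^M$, put

$$\|B\|=\max_i\|B_i\|,\qquad B[u]=\sum_i u_iB_i,\qquad A(x,B)=J(x)^TJ(x)+B[F(x)].$$

In an iteration, $B_n$ denotes the tuple $(B_{1,n},\dots,B_{M,n})$.

**ALGORITHM 2.1** [3]. Stop if $F(x_n)=0$. Otherwise set $s_n=-A(x_n,B_n)^{-1}G(x_n)$ and $x_{n+1}=x_n+s_n$. With $w_i=\nabla f_i(x_{n+1})-\nabla f_i(x_n)-B_{i,n}s_n$, set

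$$B_{i,n+1}=B_{i,n}+\frac{w_is_n^T}{\|s_n\|^2}.$$

**ALGORITHM 2.2** [3]. Start from symmetric matrices, take the same step, and set

$$B_{i,n+1}=B_{i,n}+\frac{w_is_n^T+s_nw_i^T}{\|s_n\|^2}-\frac{(w_i^Ts_n)\,s_ns_n^T}{\|s_n\|^4}.$$

**REMARK 2.1.** Let $\bar H_i=\int_0^1H_i(x_n+\lambda s_n)\,d\lambda$ and $P_n=I-s_ns_n^T/\|s_n\|^2$. The two updates say that $B_{i,n+1}-\bar H_i$ equals $(B_{i,n}-\bar H_i)P_n$ and $P_n(B_{i,n}-\bar H_i)P_n$, respectively. Hence, as in [3], both satisfy

$$\|B_{n+1}-H(x_{n+1})\|\le\|B_n-H(x_n)\|+K\|s_n\|. \tag{2}$$

Let $Z$ be the set of zeros of $F$ and let $e(x)=\operatorname{dist}(x,Z)$. Fix $x^*\in Z$, and assume that $F$ does not vanish on a whole neighborhood of $x^*$.

We call an algorithm *locally convergent at* $(x^*,B^*)$ if there are $\varepsilon,\delta>0$ such that, whenever $\|x_0-x^*\|<\varepsilon$ and $\|B_0-B^*\|<\delta$, the iteration is defined and stops at or converges to some $x_\infty\in Z$. In particular, $A(x_n,B_n)$ must be nonsingular whenever $F(x_n)\ne0$. For Algorithm 2.2 only symmetric tuples are considered. We say *locally quadratically convergent* if in addition $e(x_{n+1})\le Ce(x_n)^2$, with one constant $C$ for all these starts. This is the property proved in [3] when $J(x^*)$ has rank $N$ and $B^*=H(x^*)$.

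Let $U$ and $T$ be the range and null space of $J(x^*)$, with dimensions $r$ and $d=N-r$. Following Zeng [16], we call $x^*$ *semiregular* if $Z$ is a differentiable submanifold of dimension $d$ near $x^*$. We call $B$ *admissible* if, for every nonzero $u\in U$, the bilinear form $B[u]$ is nonsingular on $T$. The latter condition is vacuous when $d=0$.

**REMARK 2.2.** The iterates are unchanged if one orthogonal transformation is applied to the tuples $F$ and $B$. We may therefore write $F=(g,h)$, where $g$ has $r$ components, $J_g(x^*)$ has rank $r$, and $J_h(x^*)=0$. Near $x^*$ the set $Z_1=\{g=0\}$ is a $C^2$ manifold of dimension $d$ containing $Z$. Thus $x^*$ is semiregular exactly when $Z=Z_1$ near $x^*$. In that case $r\ge1$, the ratio $\|F(x)\|/e(x)$ is bounded above and away from zero near $x^*$, and the tangent space $T_z$ at a nearby zero $z$ is the null space of $J(z)$.

## 3. Convergence results

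We first examine a single step. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

**LEMMA 1.** *Let $x^*$ be semiregular and $B^*$ admissible. For all $(x,B)$ near $(x^*,B^*)$ with $x\notin Z$, the matrix $A=A(x,B)$ is nonsingular, and $s=-A^{-1}G(x)$ satisfies*

$$0<\|s\|\le Ce(x),\qquad e(x+s)\le Ce(x)^2.$$

*Proof.* Let $z$ be a zero nearest to $x$, and put $y=x-z\perp T_z$ and $e=\|y\|$. Then $J(x)=J(z)+O(e)$ and $F(x)=J(z)y+O(e^2)$. Let subscripts 1 and 2 refer to $T_z^\perp$ and $T_z$. The block $A_{11}$ has a bounded inverse, and

$$\begin{gathered}A_{12},\,A_{21}=O(e),\qquad A_{22}=B[F(x)]_{22}+O(e^2),\\ G_1=A_{11}y+O(e^2),\qquad G_2=O(e^2).\end{gathered}\tag{3}$$

As $x\to x^*$, the space $T_z$ tends to $T$, and $F(x)/\|F(x)\|$ approaches the unit sphere of $U$. By admissibility and compactness, the least singular value of $B[F(x)]_{22}$ is at least $ce$. So the Schur complement $\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is invertible, with $\|\Sigma^{-1}\|\le C/e$. Hence $A$ is nonsingular and

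$$s_2=-\Sigma^{-1}(G_2-A_{21}A_{11}^{-1}G_1)=O(e),\qquad s_1=-y+O(e^2).$$

Thus $s\neq0$ and $x+s=z+s_2+O(e^2)$. Since $s_2\in T_z$, the point $z+s_2$ is within $O(e^2)$ of $Z$. ∎

**LEMMA 2.** *Let $x^*$ be semiregular, let $B^*$ be inadmissible, and let $L>0$. Every neighborhood of $(x^*,B^*)$ contains a pair $(x,B)$ with $x\notin Z$ and $A(x,B)$ singular. It also contains a nonempty open set of pairs whose first step is defined and is longer than $L$. If $B^*$ is symmetric, both statements hold within the symmetric tuples.*

*Proof.* Choose unit vectors $u\in U$ and $v\in T$ with $B^*[u]v\perp T$. For small $\tau>0$ let $y\perp T$ solve $J(x^*)y=\tau u$, and put $x=x^*+y$ and $A=A(x,B^*)$. Then $F(x)=\tau u+O(\tau^2)$, the estimates (3) hold with $z=x^*$, and $A_{22}v=O(\tau^2)$. With $p=v-A_{11}^{-1}A_{12}v$ we obtain

$$Ap=O(\tau^2),\qquad Ay-G=O(\tau^2),\qquad y^TG>0.$$

Given vectors $s\ne0$ and $w$, the correction in Algorithm 2.2 is a symmetric matrix $D$ with $Ds=w$ and $\|D\|\le3\|w\|/\|s\|$. For any $D$, the tuple

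$$B_i=B_i^*+f_i(x)D/\|F(x)\|^2 \tag{4}$$

has $A(x,B)=A+D$. If $D=O(\tau^2)$, then $B-B^*=O(\tau)$. The choice $s=p$, $w=-Ap$ proves the first statement.

For the second, take $s=\lambda p-y$, with $\lambda\in[L+1,L+2]$ chosen so that $s^TG\ne0$. Take $w=-As-G=O(\tau^2)$. Then $\|s\|>L$, and if $P$ is the orthogonal projector on $s^\perp$, we have $(A+D+\mu P)s=-G$ for every $\mu$. In the polynomial $\det(A+D+\mu P)$, the coefficient of $\mu^{N-1}$ is $-s^TG/\|s\|^2\ne0$. So the matrix is nonsingular for some $\mu\in(0,\tau^2)$. Use $D+\mu P$ in (4). By continuity, all nearby pairs also have a step longer than $L$. ∎

The next lemma shows that semiregularity need not be assumed. Its first case is the familiar linear behavior of Newton's method at a multiple root (cf. [10]). Its second case combines Ekeland's penalization [7] with the argument behind Glaeser's inequality [9].

**LEMMA 3.** *If either algorithm is locally quadratically convergent at $(x^*,H(x^*))$, then $x^*$ is semiregular.*

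*Proof.* Take $x^*=0$. If $F(x)\neq0$ and $\mu$ is an eigenvalue of the symmetric matrix $J_G(x)$, then $B_i=H_i(x)-\mu f_i(x)I/\|F(x)\|^2$ makes $A(x,B)$ singular. Local convergence therefore forces $|\mu|\ge\frac12\delta\|F(x)\|$ near $0$, that is,

$$\|J_G(x)^{-1}\|\le C/\|F(x)\|. \tag{5}$$

Parametrize $Z_1$ as a graph $\chi(t)=t+O(\|t\|^2)$ over $T$, and put $k(t)=h(\chi(t))$. Then $k(0)=0$, $k'(0)=0$, and $k''(0)$ is the restriction of $h''(0)$ to $T$. At $x=\chi(t)$ we have $F=(0,k)$, $G=J_h^Tk$, and

$$J_Gp=J_h^TJ_hp+H[F]p\qquad\text{whenever }J_g(x)p=0. \tag{6}$$

Suppose $0$ is not semiregular, so that $k$ vanishes on no neighborhood of $0$.

*Case 1: $q=h''(0)(v,v)\ne0$ for some unit vector $v\in T$.* Let $x=\chi(\tau v)$, $p=\chi'(\tau v)v=v+O(\tau)$, and $m=H(0)[(0,q)]\,v$. Taylor's theorem gives

$$k=\tfrac12\tau^2q+O(\tau^3),\qquad J_hp=\tau q+O(\tau^2),\qquad J_h^Tq=\tau m+O(\tau^2).$$

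Hence $G=\frac12\tau^3m+O(\tau^4)$ and, by (6), $J_Gp=\frac32\tau^2m+O(\tau^3)$. By (5), the step from $x_0=x$ with $B_0=H(x)$ is $-\frac13\tau p+O(\tau^2)$. Thus

$$x_1=\tfrac23\tau v+O(\tau^2),\qquad h(x_1)=\tfrac29\tau^2q+O(\tau^3).$$

The zeros nearest to $x_1$ lie in the ball $\|x\|\le2\tau$, where $J_h=O(\tau)$. So $e(x_1)\ge c\tau$, while $e(x_0)\le2\tau$. For small $\tau$ this contradicts $e(x_1)\le Ce(x_0)^2$.

*Case 2: $k''(0)=0$.* Let $\lambda>0$ be small, and choose $\ell\le\lambda$ so that $\|k''(t)\|\le\lambda^2/8$ for $\|t\|\le\ell$. On this ball $w(t)=\|k(t)\|^{1/2}\le\lambda\|t\|/4$. Choose $t_0$ with $\|t_0\|\le\ell/4$ and $w(t_0)>0$, and let $t$ maximize $w(t)-\lambda\|t-t_0\|$ on the ball. Write $w=w(t)$. Then

$$\lambda\|t-t_0\|<w\le\lambda\|t\|/4,$$

so $w>0$ and $\|t\|\le\ell/3$.

Put $b=w/\lambda\le\ell/12$. By maximality, $w(t')\le2w$ whenever $\|t'-t\|\le b$. Taylor's theorem then gives $b\|k'(t)\|\le5w^2+\lambda^2b^2/16$, so that $\|k'(t)\|\le6\lambda w$.

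At $x=\chi(t)$, partition $J_G$ according to the normal and tangent spaces of $Z_1$. On the tangent space, $J_h(x)=O(\lambda w)$ and $h''(x)=O(\lambda)$. By (6),

$$(J_G)_{22}=O(\lambda w^2),\qquad (J_G)_{12}=O(\lambda w),$$

while $(J_G)_{11}$, which is absent if $r=0$, has a bounded inverse. The Schur complement is therefore $O(\lambda w^2)=O(\lambda\|F(x)\|)$. Its inverse is a block of $J_G^{-1}$, which contradicts (5) for small $\lambda$. ∎

At a semiregular zero, let $\mathrm{II}(v,v)$ be the second fundamental form of $Z$. This is the normal component of the acceleration of a curve in $Z$ passing through $x^*$ with velocity $v$. Differentiating $F=0$ twice along the curve gives the standard identity

$$v^TH(x^*)[u]\,v=-(J(x^*)^Tu)^T\,\mathrm{II}(v,v). \tag{7}$$

**THEOREM 1.** *Let the $H_i$ be Lipschitz, and let $x^*$ be a zero of $F$ near which $F$ is not identically zero. The following are equivalent.*

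i) *Algorithm 2.1 is locally quadratically convergent at $(x^*,H(x^*))$.*

ii) *Algorithm 2.2 is locally quadratically convergent at $(x^*,H(x^*))$.*

iii) *The zero $x^*$ is semiregular, and either $d=0$ or the form $\nu^T\mathrm{II}$ is nonsingular for every nonzero normal $\nu$ to $Z$ at $x^*$.*

*When these hold, the iterates also satisfy $\|x_{n+1}-x_\infty\|\le C\|x_n-x_\infty\|^2$.*

*Proof.* Since $J(x^*)^T$ maps $U$ bijectively onto $T^\perp$, identity (7) shows that (iii) holds exactly when $x^*$ is semiregular and $H(x^*)$ is admissible. By Lemmas 3 and 2, each of (i) and (ii) implies (iii).

Assume (iii), and write $e_n=e(x_n)$. If $\varepsilon$ is small and Lemma 1 applies at steps $0,\dots,n$, then $e_{j+1}\le Ce_j^2\le e_j/2$ at these steps. Hence $\sum_{j\le n}\|s_j\|\le C\varepsilon$, and (2) gives

$$\|x_{n+1}-x^*\|\le C\varepsilon,\qquad\|B_{n+1}-H(x^*)\|\le\delta+C\varepsilon,$$

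with $C$ independent of $n$. For small $\varepsilon$ and $\delta$, Lemma 1 therefore applies at every step. The iterates stop at or converge to a zero $x_\infty$, and $e_n\le\|x_n-x_\infty\|\le Ce_n$. This proves (i), (ii) and the last assertion. ∎

**REMARK 3.1.** There is no corresponding extension to stationary points with $F(x^*)\ne0$. If $J_G(x^*)$ is singular there, the perturbation used to derive (5) makes $A(x_0,B_0)$ singular with $B_0\to H(x^*)$ as $x_0\to x^*$.

We now allow arbitrary initial matrices. If $d$ is an odd multiple of $2^{4a+b}$, with $0\le b\le3$, its Radon–Hurwitz number is $\rho(d)=8a+2^b$. For odd $d$ set $\rho(d/2)=0$. We use the following theorem of Adams, Lax and Phillips [1].

> There are real $d\times d$ matrices $S_1,\dots,S_r$ such that $S[u]$ is nonsingular for every nonzero $u\in E^r$ if and only if $r\le\rho(d)$. There are symmetric matrices with this property if and only if $r\le\rho(d/2)+1$.

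When $r>\rho(d/2)+1$, the true Hessians are never admissible, and the updates move the $B_i$ toward them. So the existence of admissible initial matrices does not by itself give convergence. We must also show that admissibility can survive infinitely many updates.

**THEOREM 2.** *Fix $r,d\ge1$. Consider all $F$ with Lipschitz Hessians and a semiregular zero $x^*$ at which $J$ has rank $r$ and nullity $d$.*

1) *Algorithm 2.1 is locally convergent at $(x^*,B^*)$ for some such $F$ and some $B^*$ if and only if $r\le\rho(d)$.*

2) *Algorithm 2.2 is locally convergent at $(x^*,B^*)$ for some such $F$ and some symmetric $B^*$ if and only if $r\le\rho(d/2)+1$.*

*When the relevant inequality holds, there is an example with $M=r$, with $F$ quadratic, and with local quadratic convergence. When it fails, the conclusions of Lemma 2 hold for every such $F$ and every permitted $B^*$.*

*Proof.* An admissible tuple, evaluated on a basis of $U$ and restricted to $T$, gives $r$ matrices as in the theorem just quoted. Lemma 2 therefore proves necessity and the last assertion.

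For sufficiency write $x=(y,t)\in E^r\times E^d$, take $x^*=0$, and let $S_1,\dots,S_r$ be as above. If they are symmetric, put $f_i=y_i+\frac12t^TS_it$. Then $H(0)$ is admissible, and Theorem 1 proves 2).

For 1), let $a$ be a unit vector in $E^r$ and put

$$F(y,t)=y+\tfrac12\|y\|^2a,\qquad H_i=\begin{pmatrix}a_iI&0\\0&0\end{pmatrix},\qquad B_i^*=\begin{pmatrix}a_iI&0\\0&S_i\end{pmatrix}. \tag{8}$$

Near $0$ we have $Z=\{y=0\}$, and $B^*$ is admissible. From here on a subscript $j$ counts iterations, so that $x_j=(y_j,t_j)$ and $e_j=\|y_j\|$. We may assume $y_0\ne0$.

Let $Y_{i,j}$ consist of the first $r$ rows of $B_{i,j}-H_i$, and $R_{i,j}$ of the last $d$ rows. Each update multiplies both on the right by $P_j$, so $\|Y_{i,j}\|\le\delta$ for all $j$. Put

$$\xi_j=\max_i\|R_{i,j}-(0\;\;S_i)\|,$$

so that $\xi_0\le\delta$.

Assume inductively that $\xi_j\le\delta^{1/2}$ for $j\le n$. For small $\varepsilon$ and $\delta$, Lemma 1 applies at these steps, the iterates stay within $C\varepsilon$ of $0$, and $\sum_{j\le n}e_j\le C\varepsilon$. All constants below are independent of $n$, $\varepsilon$ and $\delta$. Define

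$$v_j=(p_j,q_j)=\frac{-s_j}{\|y_{j+1}-y_j\|},\qquad v_{-1}=0,\qquad\zeta_j=\|p_j-p_{j-1}\|.$$

Then $\|p_j\|=1$, $p_j=y_j/e_j+O(e_j)$, $\zeta_0=1$ and $\zeta_j\le2$.

The last $d$ equations for the step read $R_j[F(x_j)]v_j=0$. Moreover, every $R_{i,j}$ and every $Y_{i,j}$ annihilates $v_{j-1}$. Hence $R_j[F(x_j)](v_j-v_{j-1})=0$. Since $\|S[u]q\|\ge c\|u\|\|q\|$, it follows that $\|q_j-q_{j-1}\|\le C\xi_j\zeta_j$. Applying $R_{i,j}$ and $Y_{i,j}$ to $v_j-v_{j-1}$ gives

$$\|R_{i,j}v_j\|\le C\xi_j\zeta_j,\qquad\|Y_{i,j}v_j\|\le2\delta\zeta_j. \tag{9}$$

Because $\|v_j\|\ge1$, the first inequality implies

$$\xi_{j+1}\le(1+C\zeta_j)\,\xi_j. \tag{10}$$

It remains to bound $\sum\zeta_j$. Put $L=I+ay_j^T$, $F_j=F(x_j)$ and $b=y_{j+1}-y_j$. The first $r$ equations for the step, and the expansion of $F$, are

$$L^T(F_j+Lb)+(a^TF_j)b+Y_j[F_j]s_j=0,\qquad F_{j+1}=F_j+Lb+\tfrac12\|b\|^2a.$$

Here $F_j=y_j+O(e_j^2)$, $b=-y_j+O(e_j^2)$ and $F_{j+1}=y_{j+1}+O(e_j^4)$. Using (9), we find

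$$y_{j+1}=(a^Ty_j)y_j+\tfrac12e_j^2a+O\big((\delta\zeta_j+e_j)e_j^2\big).$$

Let $\psi_j\in[0,\pi]$ be the angle between $y_j$ and $a$. The sum of the first two terms on the right has component $e_j^2(\cos^2\psi_j+\frac12)$ along $a$. Its component orthogonal to $a$ has length $e_j^2|\cos\psi_j|\sin\psi_j$. Since $\cos^2\psi+\frac12\ge\sqrt2\,|\cos\psi|$, we conclude that $y_{j+1}\ne0$ and

$$\psi_{j+1}\le\psi_j/\sqrt2+C(\delta\zeta_j+e_j).$$

Also $\zeta_j\le\psi_j+\psi_{j-1}+Ce_{j-1}$ for $j\ge1$. Hence $\Psi=\sum_{j\le n}\psi_j$ satisfies

$$\Psi\le\pi+\Psi/\sqrt2+C\delta(1+2\Psi)+C\varepsilon.$$

For small $\delta$ this gives $\Psi\le C$, and so $\sum_{j\le n}\zeta_j\le C$. By (10), $\xi_{n+1}\le C\delta\le\delta^{1/2}$, which closes the induction. Lemma 1 thus applies at every step, and the algorithm is locally quadratically convergent. ∎

## 4. Results for a single equation

Theorem 1 demands convergence from every nearby start. We now show that for one equation Algorithm 2.1 converges from most starts, whatever the curvature of $Z$, and without accurate initial matrices.

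Let $M=1$, $N=d+1\ge2$, $F=f$ and $\nu=\nabla f$, and assume that $f(x^*)=0$ and $\nu(x^*)\ne0$. Near $x^*$ choose a Lipschitz $N\times d$ matrix $Q(x)$ whose columns are an orthonormal basis of $\nu(x)^\perp$.

It is well known that Broyden's matrices need not converge to the derivative they approximate [5, Ch. 8]. Identity (12) below gives a quantitative form of this for the present iteration.

**LEMMA 4.** *Let $f=f(x)\ne0$, and let $R=Q^TB$ have rank $d$ and unit null vector $v$. Put $\mu=\nu^TBv/\|\nu\|^2$ and $\omega=\nu^Tv+f\mu$. If $\omega\ne0$, then $A(x,B)$ is nonsingular, and one step of Algorithm 2.1 gives*

$$s=-\frac{f}{\omega}v,\qquad B'=B+(\bar H-B)vv^T,\qquad f(x+s)=f^2\Big(\frac\mu\omega+\frac\kappa{\omega^2}\Big), \tag{11}$$

*where $\kappa=\int_0^1(1-\lambda)\,v^TH(x+\lambda s)v\,d\lambda$. Moreover,*

$$Q^TB'(B'-\bar H)^TQ=Q^TB(B-\bar H)^TQ. \tag{12}$$

*Proof.* We have $A=\nu\nu^T+fB$ and $Bv=\mu\nu$. Hence $Q^TA=fR$ and $Av=\omega\nu$. A null vector of $A$ must be a multiple of $v$, so $A$ is nonsingular, and the stated $s$ solves $As=-f\nu$. Since $f+\nu^Ts=f^2\mu/\omega$, Taylor's theorem completes (11).

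With $P=I-vv^T$ we have $(B'-\bar H)^T=P(B-\bar H)^T$ and $Q^TB'P=Q^TBP=Q^TB$. These identities give (12). ∎

**THEOREM 3.** *Let $M=1$, let $H$ be Lipschitz, and let $f(x^*)=0$ and $\nabla f(x^*)\neq0$. There is a neighborhood $V$ of $x^*$ with the following property. Fix any $\beta>0$, and consider the pairs $(x_0,B_0)$ with*

$$x_0\in V,\qquad|f(x_0)|<\varepsilon,\qquad\|B_0\|\le\beta.$$

*The proportion of these pairs, in Lebesgue measure, for which Algorithm 2.1 is defined and stops at or converges to a zero $x_\infty$ with*

$$\|x_n-x_\infty\|\le|f(x_0)|^{2^{n-1}}\qquad(n\ge0)$$

*tends to $1$ as $\varepsilon\to0$.*

*Proof.* Let $t=Q(x^*)^T(x-x^*)$. On a small ball $V'$ about $x^*$, the pair $(f,t)$ is a bi-Lipschitz coordinate system. Let $V$ be a box in these coordinates, centered at $x^*$, whose double lies in $V'$. By Fubini's theorem it suffices to fix the level $f(x_0)=\pm\eta$ and show that the measure of the failing pairs $(t_0,B_0)$ tends to zero with $\eta$.

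Put
$$W(x,B)=Q(x)^TB(B-H(x))^TQ(x).$$
For fixed $x$, $\det W$ is a polynomial in $B$ whose leading part $\det(Q^TBB^TQ)$ is not zero. Hence $W$ is nonsingular for almost all $(t,B)$ on the level $f=0$. Also $W$ is Lipschitz in $x$. Given $\alpha>0$, we can therefore choose $\gamma>0$ so that, for all small $\eta$,

$$\sigma_{\min}(W(x_0,B_0))\ge2\gamma$$

outside a set of $(t_0,B_0)$ of measure less than $\alpha$. We discard that set. Constants may now depend on $\beta$ and $\gamma$, but not on $\eta$ or on the iteration index.

Define
$$\tau_n=\eta^{1/20}\,2^{-n^2},\qquad\theta_n=\eta^{(3/4)2^n}.$$
For any fixed $\Gamma$ and all sufficiently small $\eta$,

$$\Gamma^{n+1}/\tau_n\le\theta_n^{-1/10}\qquad\text{for all }n\ge0. \tag{13}$$

Subscripts will denote the values at the $j$th iterate of the quantities introduced above. If some $f_j=0$, we continue formally by (11), with $s=0$. The point then stays fixed, and (2) and (12) remain true. Call a start *$n$-good* if $|\nu_j^Tv_j|\ge\tau_j$ for all $j<n$.

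*(a) Bounds along a good sequence.* We claim that an $n$-good start satisfies

$$x_j\in V',\quad|f_j|\le\theta_j,\quad\|B_j\|\le C,\quad\sigma_{\min}(W_j)\ge\gamma\qquad(j\le n).$$

The last two bounds imply that the $d$th singular value of $R_j$ is at least $c$, so $v_j$ is defined up to sign.

Suppose the claim holds up to some $j<n$. By (13) and (11),

$$|\omega_j|\ge\tau_j/2,\qquad\|s_j\|\le\theta_j^{9/10},\qquad|f_{j+1}|\le Cf_j^2/\tau_j^2.$$

Taking logarithms in the last inequality and its predecessors gives

$$2^{-j-1}\log|f_{j+1}|\le\log\eta+\sum_{i\ge0}2^{-i-1}\log(C/\tau_i^2)=\tfrac9{10}\log\eta+O(1)\le\tfrac34\log\eta.$$

The total length of the steps is at most $\sum_i\theta_i^{9/10}$, which tends to zero with $\eta$. So $x_{j+1}$ lies in the doubled box, and (2) bounds $B_{j+1}$ uniformly. Finally, (12) gives $W_{i+1}-W_i=O(\|s_i\|)$ for $i\le j$, so $\sigma_{\min}(W_{j+1})\ge\gamma$. This proves the claim.

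For $j<n$, identity (12) also shows that the $d$th singular value of

$$E_j=Q_j^T(B_{j+1}-\bar H_j)$$

is at least $c$. Its null vector is $v_j$. Thus the direction of a step can be recovered stably from the matrix *after* the step, as well as from the matrix before it.

A start which is $n$-good for every $n$ converges to a zero, with

$$\|x_n-x_\infty\|\le2\theta_n^{9/10}\le\eta^{2^{n-1}}.$$

It remains to show that the other starts have small measure.

*(b) Dependence on the start.* Consider two $n$-good starts on the same level, and let $\Delta$ denote the difference between corresponding quantities. Put $D_j=\|\Delta x_j\|+\|\Delta B_j\|$. Choose signs so that the two vectors $v_j$ have nonnegative inner product. The singular value bounds give

$$\|\Delta v_j\|\le C\|\Delta R_j\|\le CD_j,\qquad\|\Delta v_j\|\le C\|\Delta E_j\|\qquad(j<n). \tag{14}$$

From (11) and the first part of (14),

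$$\begin{aligned}\|\Delta s_j\|&\le C\tau_j^{-1}|\Delta f_j|+C\theta_j\tau_j^{-2}D_j,\\ D_{j+1}&\le C(D_j+\|\Delta s_j\|),\\ |\Delta f_{j+1}|&\le C\theta_j\tau_j^{-2}|\Delta f_j|+C\theta_j^2\tau_j^{-3}(D_j+\|\Delta s_j\|).\end{aligned}$$

We have $\Delta f_0=0$ and $\theta_{j+1}=\theta_j^2$. Induction using (13), with $\Gamma=2C$, therefore yields

$$D_j\le\Gamma^jD_0,\quad|\Delta f_j|\le\theta_j^{1/2}D_0\quad(j\le n),\qquad\|\Delta s_j\|\le\theta_j^{1/3}D_0\quad(j<n). \tag{15}$$

*(c) Recovery of the start.* Since $\|\Delta x_n\|\le C(\|\Delta t_n\|+|\Delta f_n|)$, summing (15) backward gives

$$\|\Delta x_j\|\le C\|\Delta t_n\|+3\theta_j^{1/3}D_0\qquad(j\le n). \tag{16}$$

Put $\tilde R_j=Q_j^TB_{j+1}$. Then

$$R_j=\tilde R_j(I-v_jv_j^T),\qquad E_j=\tilde R_j-Q_j^T\bar H_j,\qquad\tilde R_j=R_{j+1}+(Q_j-Q_{j+1})^TB_{j+1}.$$

Using the second part of (14), and then (15) and (16), we get

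$$\begin{aligned}\|\Delta R_j\|&\le C\big(\|\Delta R_{j+1}\|+\|\Delta x_j\|+\|\Delta x_{j+1}\|+\theta_j^{9/10}D_{j+1}\big)\\&\le C\big(\|\Delta R_{j+1}\|+\|\Delta t_n\|+\theta_j^{1/3}D_0\big).\end{aligned}$$

Iterating, and enlarging $C$, we obtain

$$\|\Delta x_0\|+\|\Delta R_0\|\le C^{n+1}\big(\|\Delta t_n\|+\|\Delta R_n\|\big)+D_0\sum_{j\ge0}C^{j+1}\theta_j^{1/3}. \tag{17}$$

The last sum tends to zero with $\eta$.

Now fix the row $b_0=\nu_0^TB_0/\|\nu_0\|$. Since $B_0=Q_0R_0+\nu_0b_0/\|\nu_0\|$, two starts with the same $b_0$ satisfy $D_0\le C(\|\Delta x_0\|+\|\Delta R_0\|)$. The last term of (17) can then be absorbed on the left. Consequently, on the $n$-good starts with given level and given $b_0$, the map

$$(t_0,R_0)\mapsto(t_n,R_n)$$

is injective, and its inverse has Lipschitz constant at most $C^{n+1}$.

*(d) The exceptional set.* Let $z(t)$ be the zero with coordinate $t$. If a start is $n$-good but not $(n+1)$-good, then $\|x_n-z(t_n)\|\le C\theta_n$ implies

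$$|\nu(z(t_n))^Tv_n|<2\tau_n.$$

Lebesgue measure on a Frobenius ball of $d\times N$ matrices, centered at zero, is invariant under orthogonal transformations on the right. The null line of such a matrix is therefore uniformly distributed. It follows that $(t_n,R_n)$ lies in a set of measure at most $C\tau_n$.

By (c), the corresponding $(t_0,R_0)$ form a set of measure at most $C^{n+1}\tau_n$, with a larger $C$. For each $t_0$, the map $B_0\mapsto(R_0,b_0)$ preserves measure, and $b_0$ is bounded. Integrating over $b_0$ and summing over $n$, we find that the failing pairs have measure at most

$$\alpha+\eta^{1/20}\sum_{n\ge0}C^{n+1}2^{-n^2}.$$

Let $\eta\to0$, and then $\alpha\to0$. ∎

Newton's method does not share this property.

**THEOREM 4.** *Under the hypotheses of Theorem 3, suppose that at every zero $z$ near $x^*$ there is a unit tangent vector $w$ with $H(z)w=\lambda\nu(z)$ and $|\lambda|\ge\lambda_0>0$. Then there is $c>0$ such that, for all $x\notin Z$ near $x^*$, every solution $s$ of (1) has $\|s\|\ge c$. Hence no nonterminating Newton sequence converges to a zero near $x^*$.*

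*Proof.* Let $z$ be a zero nearest to $x$, and put $e=e(x)$. Equation (1) reads

$$(\nu^Ts+f)\nu+fHs=0.$$

Let $w'=w+O(e)$ be the projection of $w$ on $\nu(x)^\perp$. Multiplying the equation by $w'^T$ gives $w'^THs=0$. Since $H(x)w'=\lambda\nu(x)+O(e)$, we obtain $|\nu^Ts|\le Ce\|s\|$. Multiplying instead by $\nu^T$ gives $|\nu^Ts+f|\le Ce\|s\|$. Therefore $ce\le|f|\le Ce\|s\|$. ∎

**REMARK 4.1.** The hypothesis of Theorem 4 holds at the origin for $f(y,t)=y\,k(y,t)$, with $y$ scalar, whenever $k$ is smooth, $k(0)\ne0$ and $\nabla_tk(0)\ne0$. One takes $w$ parallel to $(0,\nabla_tk)$.

**REMARK 4.2.** We have not proved an analogue of Theorem 3 for $M>1$ or for Algorithm 2.2. Theorem 2 does not exclude one, since the open sets in Lemma 2 may have small relative measure.

## 5. Examples

The examples below are analytic; no machine computations are reported. The Table lists the bounds of Theorem 2, which are unchanged when $d$ is multiplied by an odd number.

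**TABLE.** *Largest rank $r$ for which local convergence at a semiregular zero of dimension $d$ is possible*

| $d$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|
| Algorithm 2.1 | 1 | 2 | 4 | 8 | 9 | 10 | 12 |
| Algorithm 2.2 | 1 | 2 | 3 | 5 | 9 | 10 | 11 |

**Example 5.1. Box's problem.** The first test problem of [3], taken from [2], has

$$f_i=e^{-x_1p_i}-e^{-x_2p_i}-x_3(e^{-p_i}-e^{-10p_i}),\qquad p_i=i/10,\quad i=1,\dots,10.$$

It vanishes on the line $x_1=x_2$, $x_3=0$. There the first two columns of $J$ are opposite and nonzero. The third is independent of them, because a function $\lambda pe^{-x_1p}+e^{-p}-e^{-10p}$ of $p$ has at most three real zeros. By Remark 2.2, every point of the line is semiregular, with $r=2$ and $d=1$.

Since $2>\rho(1)$, neither algorithm is locally convergent at any point of the line, for any $B^*$. The Levenberg–Marquardt method of [8] converges quadratically from a full neighborhood of each such point.

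**Example 5.2. One complex equation.** Let $p$ be holomorphic in $m\ge2$ variables, and let $F=(\operatorname{Re}p,\operatorname{Im}p)$. At a zero where $p'\ne0$ we have $r=2$ and $d=2m-2$. Identifying $u$ with a complex number, the form $H[u]$ is $\operatorname{Re}(\bar u\,p'')$. Condition (iii) of Theorem 1 thus says that the complex quadratic form $p''$ is nonsingular on the null space of $p'$.

This holds at every zero of $p=z_1^2+\dots+z_m^2-1$. Both algorithms are locally quadratically convergent there, with $B^*=H(x^*)$, although $J_G$ is singular at every solution.

**Example 5.3. Four equations in eight unknowns.** Take $r=d=4$ in (8), and let $S_1,\dots,S_4$ represent left multiplication by the quaternions $1,i,j,k$. Algorithm 2.1 is locally quadratically convergent at $(0,B^*)$. Since $\rho(2)+1=3$, Algorithm 2.2 is not locally convergent at any zero of full rank of any system of four equations in eight unknowns, whatever its initial matrices.

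**Example 5.4. Exact against approximate Hessians.** Let $f(y,t)=ye^t$. Then

$$G=e^{2t}\begin{pmatrix}y\\y^2\end{pmatrix},\qquad J_G=e^{2t}\begin{pmatrix}1&2y\\2y&2y^2\end{pmatrix}.$$

For every $y\ne0$, Newton's method (1) maps $(y,t)$ to $(y,t-\frac12)$. It moves parallel to the line of zeros forever.

Now draw $B_0$ uniformly from any fixed ball about $H(0)$, however small, and draw $x_0$ uniformly from $\{x\in V:|f(x)|<\varepsilon\}$. By Theorem 3, Algorithm 2.1 converges R-quadratically to a zero with probability tending to $1$ as $\varepsilon\to0$.
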